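# Stable Billing of Shared Storage: Limits on Robustness to Metering Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consumers who pool their batteries can divide the daily cost by a closed-form core allocation due to Chakraborty et al. That allocation jumps when total consumption crosses total capacity. We study how far this can be repaired. The sensitivity of a billing rule is the worst-case change in one consumer's sharing charge per unit change in one meter reading. For $n$ consumers, the least sensitivity of a rule that always stays in the core is $n^{(1/2+o(1))n}$. The same growth rate holds for joint investment, with sensitivity measured against changes in the consumption distribution. For pooled batteries, we construct a polynomial-time core rule with sensitivity $2^{O(n^2)}$. The exponent 2 cannot be lowered, assuming that random low-density subset sum is hard. If coalitions may be overcharged by $\varepsilon$ and net demands lie in $[-1,1]$, the least sensitivity is $(1+o(1))/(16\varepsilon)$ as $\varepsilon\to0$ with $n\ge3\log_2(1/\varepsilon)$.

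**Index Terms:** Storage Sharing, Core, Cost Allocation, Lipschitz Continuity, Lattice Reduction

## I. Introduction

### A. Motivation

A community that shares storage computes its bills from meter readings, and these are never exact. A billing rule should be stable, so that no group gains by leaving. It should be easy to compute. It should also respond mildly to a small error in one meter.

Chakraborty, Baeyens, Poolla, Khargonekar and Varaiya [1] gave a rule with the first two properties. It prices shared energy at the off-peak rate if the pooled storage suffices, and at the peak rate otherwise. One extra watt-hour in one home can therefore reprice every trade in the community. Continuous stable rules exist, the nucleolus [2] being one. We ask how much more robust any stable rule can be.

### B. Literature Review

The nucleolus has been proposed for community storage [3]. It has also been proposed for settling real-time deviations [4], in a game equivalent to the daily game of [1]. These daily games are two-good glove markets, a special case of linear production games. Conditions under which the core of such a game collapses to the competitive allocation appear in [5], [6], [7]. Lemma 1 below is the complementary-coalition argument from that literature.

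The closest work is by Kumabe and Yoshida [8], who study Lipschitz constants of allocation rules. They give Lipschitz rules in approximate cores of matching and spanning tree games. For the exact core they prove a lower bound $\Omega(n)$ in assignment games. We know of no larger published lower bound that applies to every core selection.

Several of our tools are borrowed. The ill-conditioned matrices are those of Alon and Vũ [9], who extended a construction of Håstad [10]. The matching upper bound is standard linear programming sensitivity analysis, as in [11]. Preserving the signs of all subset sums by Diophantine approximation is an idea of Frank and Tardos [12]. Our use of pairwise independent samples follows Goldreich and Levin [13]. Internal prices that vary gradually with supply and demand appear in [14], [15].

### C. Contributions and Paper Organization

For consumers who pool existing batteries, we obtain the following worst-case bounds.

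| Class of rules | Attainable sensitivity | Lower bound |
|---|---|---|
| Stable | $n^{(1/2+o(1))n}$ | $n^{(1/2-o(1))n}$ |
| Stable and polynomial-time | $2^{n^2/4+O(n\log n)}$ | No $2^{O(n^\nu)}$ with $\nu<2$, under Assumption 1 |
| Stable up to $\varepsilon$, net demands in $[-1,1]$ | $\frac1{16\varepsilon}+2$ | $\frac{1-o(1)}{16\varepsilon}$ as $\varepsilon\to0$ with $n\ge3\log_2\frac1\varepsilon$ |

The first row raises the lower bound for exact core selection from linear to superexponential. No class of balanced games has a faster growth rate, measured against changes in coalition costs. The second row rests on a connection in both directions: lattice reduction yields a Lipschitz stable rule, and every efficient Lipschitz stable rule yields a subset sum algorithm.

Section II sets up the problem and Section III collects the results we use. Section IV treats exact stability, including joint investment, and Section V treats approximate stability. Section VI gives an example with 22 households, and Section VII concludes. Proofs are in the appendix.

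## II. Problem Formulation

### A. System Model

We use the model of [1]. Consumer $i\in N=\{1,\dots,n\}$ has peak-period consumption $x_i\ge0$. The peak and off-peak prices satisfy $\pi_h>\pi_\ell\ge0$, and $\pi_\delta=\pi_h-\pi_\ell$. For a vector $y$ and a coalition $S\subseteq N$, write $y_S=\sum_{i\in S}y_i$ and $y_S^+=\max\{y_S,0\}$.

The *core* of a cost game $c$ consists of the vectors $\xi$ with $\xi_N=c(N)$ and $\xi_S\le c(S)$ for all $S$. A game with a nonempty core is *balanced*.

### B. Cost of Storage

In Scenario I, consumer $i$ owns capacity $C_i>0$ with daily unit capital cost $\pi_i$. Let $d_i=x_i-C_i$ be its *net demand*. Since $\min\{C,x\}=x-(x-C)^+$, the coalition cost in [1] equals

$$u(S)=\sum_{i\in S}(\pi_iC_i+\pi_\ell x_i)+\pi_\delta\,d_S^+ .$$

Write the bill of consumer $i$ as $\pi_iC_i+\pi_\ell x_i+\pi_\delta z_i$, and call $z_i$ its *sharing charge*. The bills are in the core exactly when

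$$z_N=d_N^+,\qquad z_S\le d_S^+\quad\text{for all }S\subseteq N. \tag{1}$$

Allocation 1 of [1] corresponds to

$$z^0(d)=\begin{cases}d,& d_N\ge0,\\ 0,& d_N<0.\end{cases}$$

In Scenario II, consumption is a nonnegative integrable random vector $\mathbf x$. Capacity is bought jointly at unit cost $\pi_s\in(0,\pi_\delta)$, and the coalition cost is

$$v(S)=\min_{C\ge0}\ \mathbb E\left[\pi_sC+\pi_\ell\mathbf x_S+\pi_\delta(\mathbf x_S-C)^+\right]. \tag{2}$$

This game is balanced [1], [16].

### C. Quantifying Sensitivity

In Scenario I we take the smallest capacity as the unit of energy and consider profiles $d\in[-1,1]^n$. All of them correspond to nonnegative consumptions. The bound on $d$ matters only in Section V, since the rules of Section IV work on all of $\mathbb R^n$.

**Definition 1 (Stable Rule).** A *rule* is a map $z:[-1,1]^n\to\mathbb R^n$ with $z_N(d)=d_N^+$. It is *$\varepsilon$-stable* if $z_S(d)\le d_S^++\varepsilon$ for all $d$ and $S$. It is *stable* if this holds with $\varepsilon=0$.

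**Definition 2 (Sensitivity).** The *sensitivity* of a map $z$ is the least $L\in[0,\infty]$ such that
$$\|z(d)-z(d')\|_\infty\le L\|d-d'\|_1\quad\text{for all }d,d'.$$
Let $L_n(\varepsilon)$ be the infimum of the sensitivities of $\varepsilon$-stable rules.

**Definition 3 (Polynomial-Time Rules).** A family of rules, one for each $n$, is *polynomial-time* if one algorithm maps each rational $d$ to the exact rational vector $z(d)$, in time polynomial in the bit length of $d$.

## III. Background: Binary Matrices and Lattice Reduction

Let $\kappa_m$ be the largest $\ell_1$ norm of a row of $A^{-1}$, over all invertible $A\in\{0,1\}^{m\times m}$.

**Theorem 1 (Alon and Vũ [9]).** The largest absolute value of an entry of the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$ is $m^{(1/2+o(1))m}$. Hence $\kappa_m=m^{(1/2+o(1))m}$.

**Theorem 2 (Lenstra, Lenstra and Lovász [17, Prop. 1.39]).** A deterministic polynomial-time algorithm, given $a\in\mathbb Q^n$ and a rational $\eta\in(0,1)$, finds $v\in\mathbb Z^n$ and an integer $\mu$ such that
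$$\|\mu a-v\|_\infty\le\eta,\qquad 1\le\mu\le2^{n(n+1)/4}\eta^{-n}.$$

**Definition 4 (Random Subset Sum).** In the problem $\mathrm{SS}(m,\ell)$, vectors $a\in\{0,\dots,2^\ell-1\}^m$ and $s\in\{0,1\}^m$ are drawn independently and uniformly. The input is $a$ and $b=a\cdot s\bmod2^\ell$. The task is to find $s'\in\{0,1\}^m$ with $a\cdot s'\equiv b\pmod{2^\ell}$.

This problem is a classical basis for cryptography [18]. Lattice reduction solves it when $\ell$ is at least a suitable constant times $m^2$ [19], [20]. In the range $\ell\ge m$, every polynomial-time algorithm we know of needs $\ell\ge m^{2-o(1)}$. The following assumption is unproved, and only the last sentence of Theorem 5 depends on it.

**Assumption 1.** For each fixed $\nu\in(1,2)$, no randomized polynomial-time algorithm solves $\mathrm{SS}(m,\lceil m^\nu\rceil)$ with probability tending to one.

## IV. Main Results

### A. Scenario I: Billing with Existing Storage

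#### 1) The Least Sensitivity of a Stable Rule

Our lower bounds compare two days that differ in one meter. Take $w\in[-1,1]^{n-1}$ with coordinates summing to zero, and $\Delta\in(0,1]$. Set

$$d^+=(w,\Delta),\qquad d^-=(w,-\Delta). \tag{3}$$

On these days, any rule must nearly agree with $z^0$ on certain coalitions.

**Lemma 1.** Let $z$ be an $\varepsilon$-stable rule, and put $y=z(d)-z^0(d)$.

1. If $d_S$ lies between $0$ and $d_N$, endpoints included, then $|y_S|\le\varepsilon$.
2. If $\varepsilon=0$ and $d$ is either profile in (3), then $y_n=0$. Moreover, $y_S=0$ for every $S\subseteq N\setminus\{n\}$ with $|w_S|\le\Delta$.

*Proof:* See appendix.

If the coalitions in part 2 determine $y$, the core is a single point on both days. Every stable rule then reproduces the full jump of $z^0$. This can happen when $\Delta$ is extremely small compared with $w$.

**Theorem 3.** For $n\ge3$,
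$$\tfrac12\kappa_{n-2}\le L_n(0)\le\kappa_n .$$
Hence $L_n(0)=n^{(1/2+o(1))n}$. The upper bound extends to all balanced $n$-player games: there is a core selection $\varphi$ with
$$\|\varphi(c)-\varphi(c')\|_\infty\le\kappa_n\max_S|c(S)-c'(S)|. \tag{4}$$

*Proof:* See appendix.

The lower bound applies in particular to the nucleolus and to every selection from the least core.

#### 2) A Stable Lipschitz Rule in Polynomial Time

The selection $\varphi$ solves a linear program with exponentially many constraints. To avoid this, we construct a Lipschitz map $e$ satisfying

$$e_N(d)=d_N,\qquad |e_S(d)|\le|d_S|\ \text{ for all }S,\qquad e(d)=0\ \text{ if }d_N=0. \tag{5}$$

Put
$$\eta=\frac1{4n},\qquad Q=2^{\lceil n(n+1)/4\rceil}(4n)^n,\qquad h=\frac\eta Q .$$
For a grid point $a\in h\mathbb Z^n$, let $(v,\mu)$ be the output of Theorem 2, and set $E(a)=a-v/\mu$.

Extend $E$ to $\mathbb R^n$ by linear interpolation on the Kuhn triangulation of the grid. A simplex containing $x$ has first vertex $h\lfloor x/h\rfloor$. Its other vertices are obtained by adding $h$ to one coordinate at a time, in decreasing order of the fractional parts of $x/h$.

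For each $\alpha\in\{2^j:j\in\mathbb Z\}$, let $e^\alpha(d)=8Q\alpha\,E\big(d/(8Q\alpha)\big)$. Set $e(d)=0$ if $d_N=0$. If $\alpha\le|d_N|\le2\alpha$, set

$$e(d)=\Big(2-\frac{|d_N|}\alpha\Big)e^\alpha(d)+\Big(\frac{|d_N|}\alpha-1\Big)e^{2\alpha}(d). \tag{6}$$

**Allocation A.** Define
$$z(d)=\tfrac12\big(d+\operatorname{sgn}(d_N)\,e(d)\big).$$

**Theorem 4.** Allocation A is stable and polynomial-time. Its sensitivity is at most $5Q=2^{n^2/4+O(n\log n)}$.

*Proof:* See appendix.

#### 3) A Lower Bound for Polynomial-Time Rules

Theorems 3 and 4 leave a gap between exponents of order $n\log n$ and $n^2$. The next result shows that closing it would break random subset sum.

**Theorem 5.** Suppose a polynomial-time family of stable rules has sensitivity at most $2^{\lambda(n)}$, where $\lambda(n)\ge0$. Then a randomized algorithm, polynomial in $m$ and $\ell$, solves $\mathrm{SS}(m,\ell)$ with probability at least $1-6/m$ whenever $m\ge2$ and
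$$\ell\ge4\lambda(4m+5)+30\log_2m .$$
Under Assumption 1, therefore, no polynomial-time family of stable rules has sensitivity $2^{O(n^\nu)}$ with $\nu<2$.

*Proof:* See appendix.

The proof uses Lemma 1 to turn approximate integer relations among meter readings into exact relations among bills. Repeated queries then give enough linear equations to recover the hidden subset.

### B. Scenario II: Billing with Joint Investment

Here a rule assigns a core allocation $\zeta(\mathbf x)$ of the game (2) to each distribution of $\mathbf x$. Its sensitivity is the least $L$ such that
$$\|\zeta(\mathbf x)-\zeta(\mathbf x')\|_\infty\le L\,\mathbb E\|\mathbf x-\mathbf x'\|_1$$
for all jointly distributed $\mathbf x,\mathbf x'$. Taking expectations does not remove the obstruction.

**Theorem 6.** Let $n\ge3$ and $\gamma=1-\pi_s/\pi_\delta$. Every Scenario II rule has sensitivity at least $2\pi_s\gamma\,\kappa_{n-2}$, and some rule has sensitivity at most $\pi_h\kappa_n$. For fixed prices, both bounds are $n^{(1/2+o(1))n}$.

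*Proof:* See appendix.

## V. Benefit of Relaxing Stability

Return to Scenario I, with $d\in[-1,1]^n$, and allow a tolerance $\varepsilon>0$. A simple response is to ramp the internal price and divide the resulting deficit equally.

**Allocation B.** With $t=d_N$, define
$$p(t)=\min\Big\{1,\max\Big\{0,\frac12+\frac t{16\varepsilon}\Big\}\Big\},\qquad z_i(d)=p(t)d_i+\frac{t^+-p(t)t}{n}.$$

This rule is asymptotically optimal, including the constant, among all $\varepsilon$-stable rules.

**Theorem 7.** Allocation B is $\varepsilon$-stable and has sensitivity at most $1/(16\varepsilon)+2$. Conversely, let $R$ be an integer with $4\le R\le1/(4\varepsilon)$, and let $n\ge4R+2\log_2(1/\varepsilon)$. Then
$$L_n(\varepsilon)\ge\frac{1-4/R}{16\varepsilon}.$$
In particular, $L_n(\varepsilon)=(1+o(1))/(16\varepsilon)$ as $\varepsilon\to0$, uniformly over $n\ge3\log_2(1/\varepsilon)$.

*Proof:* See appendix.

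## VI. Case Study

The following constructed example shows the obstruction at household scale. We use the tariff of [1], with $\pi_h=55$¢/kWh and $\pi_\ell=20$¢/kWh. There are 22 households, each with a 13.5 kWh battery.

Households 1 to 20 have alternating Fibonacci numbers as net demands, in Wh:
$$1,\ -2,\ 3,\ -5,\ 8,\ \dots,\ 6765,\ -10946 .$$
These sum to $-6765$, and household 21 has net demand $6765$. Household 22 has net demand $-1$ on the first day and $+1$ on the second.

For $j\le20$, let $S_j$ consist of $j$ and all smaller indices of the opposite parity. The Fibonacci summation identities give $d_{S_j}=\pm1$. Lemma 1 yields $y_{S_j}=0$ for all $j\le 20$, and this system is triangular. Together with $y_{22}=y_N=0$, it forces $y=0$ on both days.

Every stable rule therefore makes the following changes from the first day to the second.

| Quantity | Change |
|---|---|
| Consumption of household 22 | $+2$ Wh |
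| Total community bill | $+0.075$¢ |
| Bill of household 20 | about $-383$¢ |
| Bills of households 19 and 21 | about $+237$¢ each |

Now suppose coalitions tolerate an overcharge of 5¢ per day, so that $\varepsilon=5/(35\cdot13.5)$. Allocation B then has sensitivity below 8. The same 2 Wh changes no other household's bill by more than $0.56$¢.

## VII. Conclusions

Within the core, the jump in the allocation of [1] can be replaced only by a worst-case slope of order $n^{(1/2+o(1))n}$ or more. Polynomial-time rules can attain $2^{O(n^2)}$, and the exponent 2 is optimal under Assumption 1. With bounded net demands and a small tolerance, a linear price ramp is asymptotically optimal once the community has logarithmic size in $1/\varepsilon$. These are worst-case results, and we make no claim about how often the hard profiles occur in measured data.

## References

[1] P. Chakraborty, E. Baeyens, K. Poolla, P. P. Khargonekar, and P. Varaiya, "Sharing storage in a smart grid: A coalitional game approach," arXiv:1712.02909, 2017.

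[2] D. Schmeidler, "The nucleolus of a characteristic function game," *SIAM J. Appl. Math.*, vol. 17, 1969.

[3] Y. Yang, G. Hu, and C. J. Spanos, "Optimal sharing and fair cost allocation of community energy storage," arXiv:2010.15455.

[4] A. M. González-Rueda, I. Núñez Lugilde, J. L. Crespo-Vazquez, and T. Alskaif, "A cooperative game-theoretic framework for real-time deviation settlement in local energy communities," arXiv:2611.03030.

[5] G. Owen, "On the core of linear production games," *Math. Program.*, vol. 9, 1975.

[6] J. Rosenmüller, "L.P.-games with sufficiently many players," *Int. J. Game Theory*, vol. 11, 1982.

[7] Y. Apartsin and R. Holzman, "The core and the bargaining set in glove-market games," *Int. J. Game Theory*, vol. 32, 2003.

[8] S. Kumabe and Y. Yoshida, "Lipschitz continuous allocations for optimization games," arXiv:2405.11889.

[9] N. Alon and V. H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, 1997.

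[10] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, 1994.

[11] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Math. Program.*, vol. 34, 1986.

[12] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[13] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," in *Proc. STOC*, 1989.

[14] N. Liu et al., "Energy-sharing model with price-based demand response for microgrids of peer-to-peer prosumers," *IEEE Trans. Power Syst.*, vol. 32, 2017.

[15] M. Fabi, V. Nadkarni, L. Leone, and M. X. V. Ferreira, "Automated market making for energy sharing," arXiv:2512.24432.

[16] A. Müller, M. Scarsini, and M. Shaked, "The newsvendor game has a nonempty core," *Games Econ. Behav.*, vol. 38, 2002.

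[17] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[18] R. Impagliazzo and M. Naor, "Efficient cryptographic schemes provably as secure as subset sum," *J. Cryptology*, vol. 9, 1996.

[19] J. C. Lagarias and A. M. Odlyzko, "Solving low-density subset sum problems," *J. ACM*, vol. 32, 1985.

[20] A. M. Frieze, "On the Lagarias–Odlyzko algorithm for the subset sum problem," *SIAM J. Comput.*, vol. 15, 1986.

## Appendix

### A. Proof of Lemma 1

If $d_S$ lies between $0$ and $d_N$, then so does $d_{N\setminus S}$. For $T=S$ and for $T=N\setminus S$, the definition of $z^0$ gives $z^0_T(d)=\max\{d_T,0\}$. Hence $y_S\le\varepsilon$ and $y_{N\setminus S}\le\varepsilon$. These two numbers sum to $y_N=0$, which proves part 1.

For part 2, we have $d_n=d_N$, so $y_n=0$. If $|w_S|\le\Delta$, then one of $w_S$ and $w_S+d_N$ lies between $0$ and $d_N$. Part 1 applies to $S$ or to $S\cup\{n\}$. In either case $y_S=0$. ∎

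### B. Proof of Theorem 3

*Lower bound.* Let $m=n-2$. Choose an invertible $A\in\{0,1\}^{m\times m}$ such that row $r$ of $A^{-1}$ has $\ell_1$ norm $\kappa_m$. Let $\sigma\in\{\pm1\}^m$ match the signs of that row, and put $g=A^{-1}\sigma$. Then $g_r=\kappa_m$. In (3), take
$$w=\Delta\Big(g,\,-\sum_ig_i\Big),$$
with $\Delta$ small enough that both profiles lie in $[-1,1]^n$.

Row $j$ of $A$ is the indicator of a coalition $S_j$ with $w_{S_j}=\Delta\sigma_j$. On either day, Lemma 1 gives $A(y_1,\dots,y_m)^\top=0$ and $y_n=0$. Since $y_N=0$, we get $y=0$. Thus every stable rule satisfies
$$z_r(d^+)-z_r(d^-)=\Delta\kappa_m,$$
whereas $\|d^+-d^-\|_1=2\Delta$.

*Upper bound.* Write the core of a balanced game $c$ as $\{\xi:G\xi\le b(c)\}$. The rows of $G$ are the indicators $\mathbf 1_S$ of nonempty coalitions, together with $-\mathbf 1_N$. The corresponding entries of $b(c)$ are $c(S)$ and $-c(N)$.

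Fix $f\in\mathbb R^n$ outside the span of every set of fewer than $n$ rows. Call a set $B$ of $n$ independent rows *positive* if $f$ is a strictly positive combination of them.

Maximize $f\cdot\xi$ over the core, which is nonempty and bounded. The dual program has an optimal solution supported on independent rows. By the choice of $f$, these rows form a positive set $B$. Complementary slackness shows that the maximizer is unique and equals $G_B^{-1}b_B(c)$. Call it $\varphi(c)$. Conversely, if $B$ is any positive set and $G_B^{-1}b_B(c)$ is feasible, then that point is $\varphi(c)$.

For fixed $B$, this feasibility is a closed convex condition on $c$. Balanced games form a convex set. The segment from $c$ to $c'$ is therefore covered by finitely many closed intervals, on each of which $\varphi=G_B^{-1}b_B$ for a fixed $B$.

Up to the sign of one row, $G_B$ is a binary matrix. The rows of its inverse thus have $\ell_1$ norm at most $\kappa_n$. Summing along the segment proves (4).

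Finally, apply $\varphi$ to the games $c(S)=\max\{d_S,0\}$, which are balanced because $z^0$ satisfies (1). Their values change by at most $\|d-d'\|_1$, so $L_n(0)\le\kappa_n$. Theorem 1 gives the growth rate. ∎

### C. Proof of Theorem 4

We first show that the continuous map $E$ has the following properties, for all $x$ and $S$:

- (a) $|E_S(x)|\le|x_S|$.
- (b) $E_S(x)=x_S$ if $|x_S|<1/(2Q)$.
- (c) $\|E(x)\|_\infty\le\eta$, and $E$ has sensitivity at most $2Q$.

Let $a$ be a vertex of a simplex containing $x$, with associated pair $(v,\mu)$. Since $\|x-a\|_\infty\le h$ and $\mu\le Q$,
$$\|\mu x-v\|_\infty\le\eta+Qh=\frac1{2n},\qquad\text{so}\qquad|\mu x_S-v_S|\le\frac12 .$$

If $v_S=0$, then $(x-v/\mu)_S=x_S$. If $v_S\ne0$, integrality gives
$$|\mu x_S|\ge\tfrac12\ge|\mu x_S-v_S|,$$
and in particular $|x_S|\ge1/(2Q)$. So (a) and (b) hold with $x-v/\mu$ in place of $E(x)$. The vector $E(x)$ is a convex combination of these vectors, and it inherits both properties.

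At grid points, $\|E(a)\|_\infty\le\eta$, and interpolation preserves this bound. Within a Kuhn simplex, each partial derivative of $E$ is the difference of two vertex values divided by $h$. Its norm is at most $2\eta/h=2Q$. This proves (c).

By scaling, $e^\alpha$ satisfies $|e^\alpha_S(d)|\le|d_S|$ and $\|e^\alpha(d)\|_\infty\le2Q\alpha$, and it has sensitivity at most $2Q$. By (b), $e^\alpha_N(d)=d_N$ whenever $|d_N|\le2\alpha$. Hence the convex combination (6) satisfies (5), as well as
$$\|e(d)\|_\infty\le2Q|d_N| .$$
The formulas (6) agree on the boundaries of adjacent slabs. Both $e$ and $\operatorname{sgn}(d_N)e$ are therefore continuous everywhere.

*Stability.* By (5),
$$z_N=\frac{d_N+|d_N|}2=\max\{d_N,0\},\qquad z_S\le\frac{d_S+|d_S|}2=\max\{d_S,0\}.$$

*Sensitivity.* Consider a slab $\alpha\le d_N\le2\alpha$, or its negative. The weights in (6) change by at most $\|d-d'\|_1/\alpha$, and $\|e^\alpha-e^{2\alpha}\|_\infty\le6Q\alpha$. So $e$ has sensitivity at most $2Q+6Q=8Q$ on the slab.

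Split an arbitrary segment at the slab boundaries, and use continuity at $d_N=0$, where $e$ vanishes. This gives the bound $8Q$ for $\operatorname{sgn}(d_N)e$ on all of $\mathbb R^n$. Thus $z$ has sensitivity at most $(1+8Q)/2\le5Q$.

*Running time.* One evaluation requires two sorts, at most $2(n+1)$ calls to Theorem 2, and rational arithmetic. All inputs to these steps have polynomial bit length. ∎

### D. Proof of Theorem 5

Put $k=m+1$, $n=4k+1$ and $L=2^{\lambda(n)}$. Choose a prime $p$ with $m^3<p\le2m^3$. Let $B=2^{\lfloor\ell/2\rfloor}$, and let $q$ be the largest power of $p$ not exceeding $B/m^2$. Set $H=\lfloor\sqrt q\rfloor$ and $\Delta=k/H$.

The hypothesis on $\ell$ gives $B\ge L^2m^{15}/2$. Hence $q>L^2m^{10}/4$ and $H>Lm^5/4\ge2kL$, so
$$2L\Delta<1. \tag{7}$$

*Step 1: Making approximate relations exact.* For rational $x\in[0,1]^k$, we compute $F(x)\in\mathbb Q^k$ with the following property. For all $\tau\in\{\pm1\}^k$ and all integers $c$ with $|c|\le k$,
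$$|\tau\cdot x-c|\le\Delta\quad\Longrightarrow\quad\tau\cdot F(x)=c. \tag{8}$$

In (3), let $w$ consist of $x_1,\dots,x_k$, their negatives, $k$ copies of $1$, and $k$ copies of $-1$. Let $r$ be a consumer with $w_r=1$. Evaluate the rule at $d^+$ and $d^-$.

If $y_r=0$ on both days, then $z_r(d^+)-z_r(d^-)=1$, contradicting (7). Choose a day with $y_r\ne0$, taking $d^+$ if both qualify. Set $F_i(x)=y_i/y_r$ for $i\le k$.

By Lemma 1, any two consumers with opposite entries of $w$ have opposite values of $y$. So the consumer with entry $-x_i$ has value $-y_i$, and each of the copies of $\pm1$ has value $\pm y_r$.

Form $S$ from the consumers with entries $\tau_ix_i$, one for each $i$, and $|c|$ of the copies of $-\operatorname{sgn}c$. Then $w_S=\tau\cdot x-c$. If $|w_S|\le\Delta$, Lemma 1 gives
$$0=y_S=y_r\big(\tau\cdot F(x)-c\big).$$
This proves (8).

*Step 2: From a congruence to a linear equation.* For $\tau\in\{\pm1\}^k$, define the group
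$$\Gamma_\tau=\{g\in(q^{-1}\mathbb Z/\mathbb Z)^k:\ \tau\cdot g\equiv0\pmod 1\}.$$
It has $q^{k-1}$ elements. Represent each $g$ in $[0,1)^k$, and define
$$\Phi(g)=F\big(\lfloor Hg\rfloor/H\big)-g .$$
Computing $\Phi$ does not require knowledge of $\tau$.

For $g\in\Gamma_\tau$, the number $\tau\cdot g$ is an integer of absolute value at most $k$. Rounding $g$ changes it by at most $k/H=\Delta$. By (8),
$$\tau\cdot\Phi(g)=0\quad\text{as an equation over }\mathbb R. \tag{9}$$

The rounded vector takes at most $H^k\le q^{k/2}$ values. So at most $q^{k/2}$ points satisfy $\Phi(g)=0$. Since $k\ge3$ and $q\ge4$, a uniform element of $\Gamma_\tau$ satisfies
$$\Pr[\Phi(g)\ne0]\ge\tfrac12. \tag{10}$$

*Step 3: Obtaining samples.* Fix the hidden vector $s$, and put $\sigma=(2s-\mathbf 1,1)\in\{\pm1\}^k$. Let $a^{(1)}$ and $a^{(2)}$ be the vectors of lowest and second-lowest base-$B$ digits of $a$. They are independent and uniform on $\{0,\dots,B-1\}^m$.

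The integers $b_j=s\cdot a^{(j)}$ lie in $[0,mB)$ and satisfy $b_1+Bb_2\equiv b\pmod{B^2}$. This leaves at most $m^2$ candidates for $(b_1,b_2)$. The algorithm tries them all and tests each resulting answer against the input. We analyze the correct candidate.

For $j=1,2$, let
$$g^{(j)}=\frac1q\Big(a^{(j)},\ \sum_ia^{(j)}_i-2b_j\Big)\bmod1 .$$
These lie in $\Gamma_\sigma$. Each digit, reduced modulo $q$, is within total variation distance $q/B\le m^{-2}$ of uniform. At a cost of $2/m$ in failure probability, we may therefore treat $g^{(1)}$ and $g^{(2)}$ as independent and uniform on $\Gamma_\sigma$.

Let $T=m^3$, and put $g_j=g^{(1)}+jg^{(2)}$ for $1\le j\le T$. Differences of distinct indices are invertible modulo $q$, because $T<p$. So the $g_j$ are uniform on $\Gamma_\sigma$ and pairwise independent.

Draw independent uniform signed permutation matrices $\Pi_1,\dots,\Pi_T$, and compute
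$$f_j=\Pi_j^{-1}\Phi(\Pi_jg_j).$$
Given $\Pi_j$, the point $\Pi_jg_j$ is uniform on $\Gamma_{\Pi_j\sigma}$. By (9) and (10), $f_j$ is orthogonal to $\sigma$ and is nonzero with probability at least $1/2$. The $f_j$ are identically distributed and pairwise independent.

*Step 4: The vectors span $\sigma^\perp$.* For the analysis, let $u_j=f_j/\|f_j\|_2$, with $u_j=0$ if $f_j=0$. Let $\Sigma=\mathbb E[u_1u_1^\top]$.

Suppose $P$ is a signed permutation matrix with $P\sigma=\sigma$. The substitution $(g_1,\Pi_1)\mapsto(Pg_1,\Pi_1P^{-1})$ preserves the joint distribution and replaces $u_1$ by $Pu_1$. Thus $P\Sigma P^\top=\Sigma$.

It follows that $\operatorname{diag}(\sigma)\,\Sigma\,\operatorname{diag}(\sigma)$ is invariant under all coordinate permutations. Hence $\Sigma$ is a linear combination of $I$ and $\sigma\sigma^\top$. Since $\Sigma\sigma=0$ and $k-1=m$,
$$\Sigma=\frac{\operatorname{tr}\Sigma}{m}\Big(I-\frac{\sigma\sigma^\top}k\Big),\qquad\operatorname{tr}\Sigma\ge\frac12 .$$

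Let $\widehat\Sigma=T^{-1}\sum_ju_ju_j^\top$. Pairwise independence gives $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le1/T$.

If the $f_j$ do not span $\sigma^\perp$, then $\widehat\Sigma$ annihilates a unit vector in $\sigma^\perp$. In that case $\|\widehat\Sigma-\Sigma\|_F\ge1/(2m)$. By Markov's inequality, this has probability at most $4m^2/T=4/m$.

Otherwise, Gaussian elimination on the rational vectors $f_j$ finds the line through $\sigma$. The normalization $\sigma_k=1$ then gives $s$. The total failure probability is at most $6/m$, and every step takes time polynomial in $m$ and $\ell$.

Finally, suppose $\lambda(n)=O(n^\nu)$ with $\nu<2$. Choose $\nu'$ with $\max\{\nu,1\}<\nu'<2$. Then $\ell=\lceil m^{\nu'}\rceil$ satisfies the hypothesis for all large $m$, contradicting Assumption 1. ∎

### E. Proof of Theorem 6

The integrand in (2) is $\pi_h$-Lipschitz in $\mathbf x_S$. So the games of $\mathbf x$ and $\mathbf x'$ differ by at most $\pi_h\mathbb E\|\mathbf x-\mathbf x'\|_1$ on every coalition. The upper bound follows from (4).

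For the lower bound, let $\theta$ be uniform on $[-1,1]$. Given $d\in[-1,1]^n$, set $\mathbf x_i=1+d_i\theta$. Then $\mathbf x_S$ has the distribution of $|S|+|d_S|\theta$. The minimum in (2) is attained at $C=|S|+(2\gamma-1)|d_S|$, and
$$v(S)=(\pi_\ell+\pi_s)|S|+\pi_s\gamma\,|d_S| .$$
Since $|d_S|=2\max\{d_S,0\}-d_S$, the core consists of the vectors
$$\zeta_i=\pi_\ell+\pi_s+\pi_s\gamma\,(2z_i-d_i),$$
where $z$ satisfies (1).

Use the profiles $d^\pm$ from the proof of Theorem 3. At each of them, (1) has the unique solution $z^0$. The share of consumer $r$ therefore changes by $2\pi_s\gamma\Delta\kappa_{n-2}$. The expected distance between the two consumption vectors is $2\Delta\,\mathbb E|\theta|=\Delta$. ∎

### F. Proof of Theorem 7

*Upper bound.* Let $D(t)=t^+-p(t)t$. It equals $|t|/2-t^2/(16\varepsilon)$ for $|t|\le8\varepsilon$, and it is zero elsewhere. So $0\le D\le\varepsilon$, and $D$ is $\frac12$-Lipschitz.

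We have $z_N=t^+$ and
$$z_S\le p(t)d_S+D(t)\le\max\{d_S,0\}+\varepsilon .$$
Since $|d_i|\le1$ and $0\le p\le1$, the sensitivity is at most $1/(16\varepsilon)+1+1/(2n)$.

*Lower bound.* Choose an integer $k\ge0$ such that $\rho=1/(4\varepsilon2^k)$ lies in $[R,2R)$. Put $M=\lfloor\rho\rfloor-3\ge1$ and $\Delta=1/(2^kM)$. In (3), let $w$ consist of:

- a group $P$ of $M$ consumers with net demand $\Delta$ each;
- a group $P'$ of $M$ consumers with net demand $-\Delta$ each;
- two consumers at each level $j=0,\dots,k-1$, and one consumer $r$ at level $k$, where a consumer at level $j$ has net demand $(-2)^jM\Delta$;
- one consumer with net demand $-M\Delta\big(2+(-2)^k\big)/3$, which makes the sum zero.

All entries lie in $[-1,1]$. Including consumer $n$, this uses $2M+2k+3\le4R+2\log_2(1/\varepsilon)$ consumers. Give any others zero net demand.

Apply part 1 of Lemma 1 on either day. Every member of one of the groups $P,P'$ has net demand $d_N$, and $P\cup P'$ has net demand zero. Hence
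$$|y_P|,\ |y_{P'}|\le(M+1)\varepsilon .$$

A level-0 consumer together with $P'$ has net demand zero. So does a level-$(j+1)$ consumer together with both level-$j$ consumers. By induction, every consumer $i$ at level $j$ satisfies
$$|y_i|\le\big(2^j(M+3)-1\big)\varepsilon .$$

Put $\beta=4\varepsilon2^k(M+3)=\lfloor\rho\rfloor/\rho$, so that $1-1/R\le\beta\le1$. Then $|y_r|\le\beta/4$ on both days, while $|w_r|=1$. The sensitivity is therefore at least
$$\frac{1-\beta/2}{2\Delta}=\frac M{M+3}\cdot\frac{1-(1-\beta)^2}{16\varepsilon}\ge\frac{(1-3/R)(1-1/R^2)}{16\varepsilon}\ge\frac{1-4/R}{16\varepsilon}.$$

For the last assertion of the theorem, take $R=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$. ∎
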